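# Complexity of Minimizing Tikhonov Functionals in Banach Spaces

Claude

*Autonomous unpublished manuscript*

We ask how many applications of a linear operator $A:X\to Y$ and of its adjoint are needed, in the worst case, to minimize a norm-based Tikhonov functional. For every infinite-dimensional $X$ and every $Y$ without finite cotype, such as $L^\infty(0,1)$ or $C[0,1]$, we prove a lower bound for all randomized methods. Its exponent is optimal if $X$ is $p$-convex, where $p$ is the power in the penalty. For $p=2$ it shows that the dual method of Bonesky et al. is optimal up to a constant. For deterministic methods we also find the optimal exponent when one infinite-dimensional space is fixed and the other ranges over all spaces of a given power type, with matching powers in the functional. Finally, for $p$-convex $X$, data in $L^1$ allow strictly faster convergence than data in $L^\infty$.

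## 1. Introduction

Let $A:X\to Y$ be a bounded linear operator between real Banach spaces. The equation $Ax=y$ is commonly stabilized by minimizing

$$\Psi(x)=\frac1r\|Ax-y\|^r+\frac{\alpha}{p}\|x\|^p,\qquad \alpha>0,\quad p>1,\quad r\ge1. \tag{1.1}$$

Our subject is the cost of approximating a minimizer $x^\dagger$, measured in applications of $A$ and $A^*$.

Following the Landweber method of Schöpfer et al. [2], Bonesky et al. [1] proved strong convergence of two iterations for (1.1). Steepest descent requires both spaces to be uniformly smooth. The dual method works for $p=2$, $r>1$, smooth 2-convex $X$ and arbitrary $Y$, but they observed that it "seems to be inherently slow". Kazimierski [3] and Bredies [4] derived convergence rates, and Diakonikolas and Guzmán [5] accelerated ones. All these rates are governed by the convexity of $X$ and the smoothness of $Y$. We want to know whether this dependence belongs to the methods or to the problem.

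The lower bounds of convex optimization [5–7] do not decide this, nor do the optimality results for mirror descent in [8, 9]. They concern an unknown convex function. In (1.1) both norms are known, and one application of $A$ displays the whole residual. This structure can help a great deal. Karmarkar et al. [10] solve games between a Euclidean ball and a simplex with $\varepsilon^{-2/3}$ matrix-vector products instead of $\varepsilon^{-2}$, up to logarithmic factors that involve the dimensions.

To state our results, let $p_X\in[2,\infty]$ be the infimum of all $p_1$ for which $X$ has an equivalent $p_1$-convex norm. Let $s_Y\in[1,2]$ be the supremum of all $s_1$ for which $Y$ has an equivalent $s_1$-smooth norm. If there is no such norm, put $p_X=\infty$ or $s_Y=1$. We write

$$\nu_s(p_1,s_1)=\frac{1/p_1+1-1/s_1}{p/s-1}. \tag{1.2}$$

All lower bounds below concern infinite-dimensional spaces and the worst case over $\|A\|\le1$, $\|y\|\le1$.

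1. *Data spaces without finite cotype.* After $n$ steps, every randomized method has an error of order at least $n^{-1/(p_X(p-1))}$ with probability at least $1/2$. This holds for every $X$, even if each step applies $A$ and $A^*$ to any fixed number of vectors. For $p$-convex $X$ the exponent is optimal. In the setting of [1], the dual method attains the bound.

2. *Smooth data spaces.* Let $1<r=s\le2\le p$ and $s<p$, and consider deterministic methods. For every $p$-convex $X$, the optimal exponent over all $s$-smooth $Y$ is $\nu_s(p_X,s)$. For every $s$-smooth $Y$, the optimal exponent over all $p$-convex $X$ is $\nu_s(p,s_Y)$.

3. *Data in $L^1$.* For every $p$-convex $X$, the exponent in the first statement can be exceeded when $Y=L^1$. For Hilbert $X$ and $p=2$ the error is $O(n^{-1})$, against $n^{-1/2}$ for $Y=L^\infty(0,1)$.

The closest earlier results are lower bounds for matrix-vector products in particular geometries. They include Nemirovski's theorem for Hilbert spaces [11], the deterministic bounds in [12–14], and the randomized bounds for Euclidean systems [15] and for games on the simplex [16]. Our lower bounds apply to an arbitrary Banach space. They rest on two constructions. One is a random operator whose decisive rows are hidden from exact applications of both $A$ and $A^*$. The other is a uniformly convex and uniformly smooth space that carries a hidden difference operator.

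Section 2 collects the tools. Sections 3 and 4 contain the lower bounds, and Section 5 the matching method. A geometric theorem used in both lower bounds is proved in the appendix.

## 2. Preliminaries

We write $s'$ for the exponent conjugate to $s$. Unless stated otherwise, the constants $c,C>0$ depend only on the spaces, the exponents and $\alpha$.

### 2.1. Convexity and smoothness

A norm is *$p$-convex* if its modulus of convexity is at least $c\epsilon^p$, and *$s$-smooth* if its modulus of smoothness is at most $C\tau^s$. Such spaces are reflexive, and $X$ is $p$-convex if and only if $X^*$ is $p'$-smooth [17]. Hence $1-1/s_{X^*}=1/p_X$.

Let $J_p$ be the subdifferential of $\|\cdot\|^p/p$. For $p$-convex and $s$-smooth norms, respectively, Xu and Roach [18] proved

$$\|x+h\|^p\ge\|x\|^p+p\langle\xi,h\rangle+c\|h\|^p\qquad(\xi\in J_p(x)), \tag{2.1}$$

$$\|x+h\|^s\le\|x\|^s+s\langle J_s(x),h\rangle+C\|h\|^s. \tag{2.2}$$

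By Dvoretzky's theorem, an infinite-dimensional space contains almost Euclidean subspaces of every dimension. By the Maurey–Pisier theorem [19], a uniformly convex space has Rademacher type greater than one. Moreover, $Y$ has no finite cotype if and only if, for all $M$ and $\delta>0$, there is a linear map

$$\iota:\ell_\infty^{M}\to Y\qquad\text{with}\qquad(1-\delta)\|v\|_\infty\le\|\iota v\|\le\|v\|_\infty. \tag{2.3}$$

For a Banach space $Z$, let $b_N(Z)$ be the supremum of $(\mathbb E\|M_N\|^2)^{1/2}$ over all $Z$-valued martingales on finite probability spaces with $M_0=0$ and increments of norm at most one.

**Theorem 2.1** (Pisier [20, Section 3]; see also [8]). *If $b_N(Z)=O(N^{1/s})$ with $1<s\le2$, then $Z$ has an equivalent $s_1$-smooth norm for every $s_1\in(1,s)$.*

### 2.2. Methods

A problem $(A,y)$ is *admissible* if $\|A\|\le1$ and $\|y\|\le1$.

**Definition 2.2.** An *$n$-step method* knows $X,Y,\alpha,p,r$ and $y$. In step $j$ it uses the earlier answers to choose subspaces $E_j\subset X$ and $F_j\subset Y^*$ of dimension at most $m$. It then receives $A|_{E_j}$ and $A^*|_{F_j}$. After $n$ steps it returns $\hat x\in X$. A *randomized* method may also use a random seed, and its choices are assumed measurable.

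All other computations are free. The number $m$ is arbitrary, and our lower bounds do not depend on it. After enlarging $m$, we may assume that the subspaces increase with $j$ and that $E_{n+1}:=E_n+\mathbb R\hat x$ also has dimension at most $m$.

### 2.3. Chains

**Definition 2.3.** Let $(\mathcal F_t)$ be a filtration on a finite probability space, with $\mathcal F_0$ trivial. An adapted sequence $z_1,\dots,z_n$ in $Z$ is *$\eta$-diffuse* if

$$\mathbb E\bigl(|\langle z_t,\xi\rangle|\bigm|\mathcal F_{t-1}\bigr)\le\eta\|\xi\|\qquad(\xi\in Z^*,\ 1\le t\le n).$$

It is an *$(\eta,\gamma)$-chain* if, in addition, $\|z_t\|\le1$ and on each path there is $\xi\in Z^*$ with $\|\xi\|\le1$ and $|\langle z_t,\xi\rangle-\gamma|\le\eta$ for all $t$.

Thus one functional sees all terms, although a functional chosen in advance hardly sees the next one. If $E\subset Z^*$ has dimension at most $m$, an Auerbach basis of $E$ gives

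$$\mathbb E\bigl(\|z_t|_E\|\bigm|\mathcal F_j\bigr)\le m\eta\qquad(j<t). \tag{2.4}$$

**Theorem 2.4.** *Let $Z$ be infinite-dimensional. For all $n$ and $\eta>0$, it contains an $(\eta,n^{-(1-1/s_Z)})$-chain of length $n$.*

The proof is in the appendix. To estimate errors in norm, we need a short last term.

**Lemma 2.5.** *Let $Z$ be infinite-dimensional and $0<\gamma\le1/4$. Every $(\eta,4\gamma)$-chain of length $n$ extends to an $(\eta,\gamma)$-chain of length $n+1$ with $\|z_{n+1}\|=4\gamma$.*

*Proof.* Fix a path with its functional $\xi$, and let $V=\operatorname{span}\{z_1,\dots,z_n\}$. Choose finitely many unit functionals $f_i$ with $\max_i|f_i(v)|\ge\|v\|/2$ on $V$. Let $Z_0$ be the common kernel of $\xi$ and the $f_i$. For $h\in Z_0$ and $v\in V$ we have
$$\|h-v\|\ge\max\{\|v\|/2,\ \|h\|-\|v\|\}\ge\|h\|/3.$$

Dvoretzky's theorem gives unit vectors $h_1,\dots,h_K\in Z_0$ with $\|\sum a_lh_l\|\le2\|a\|_2$. Put $z_{n+1}=4\gamma h_l$ with $l$ uniformly distributed. The sequence stays $\eta$-diffuse if $2K^{-1/2}\le\eta$. By the Hahn–Banach theorem there is $\zeta$ with $\zeta|_V=0$, $\zeta(h_l)=1$ and $\|\zeta\|\le3$. The functional $(\xi+\zeta)/4$ has the required values. □

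### 2.4. An error estimate

**Lemma 2.6.** *Let $\Phi(x)=\|Ax-y\|^r/r$. Let $\rho,\gamma>0$, $\lambda=\alpha\rho^p/p$, and $g\in X^*$ with $\|g\|\le5\gamma$. Suppose that*

(a) *$\Phi(x^\sharp)\le\inf\Phi+\lambda$ for some $x^\sharp$ with $\|x^\sharp\|\le\rho$;*

(b) *$\Phi(x)>\inf\Phi+3\lambda$ whenever $\|x\|\le3\rho$ and $\langle g,x\rangle\le\rho\gamma/2$.*

*If $|\langle g,\hat x\rangle|\le\gamma\|\hat x\|/16$, then $\Psi(\hat x)-\inf\Psi>\lambda$, and $\|\hat x-x^\dagger\|>\rho/20$ for every minimizer $x^\dagger$.*

*Proof.* By (a), $\inf\Psi\le\inf\Phi+2\lambda$. So every $x$ with $\Psi(x)\le\inf\Psi+\lambda$ satisfies $\|x\|\le3\rho$ and $\Phi(x)\le\inf\Phi+3\lambda$. By (b), it satisfies $\langle g,x\rangle>\rho\gamma/2$. This excludes $x=\hat x$.

If $\|\hat x-x^\dagger\|\le\rho/20$, then $\|\hat x\|\le4\rho$ and $\langle g,x^\dagger\rangle\le\rho\gamma/4+5\gamma\rho/20=\rho\gamma/2$, which is impossible. □

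## 3. Data spaces without finite cotype

In this section the norm of $X$ is arbitrary.

**Theorem 3.1.** *Let $X$ be infinite-dimensional, let $Y$ have no finite cotype, and put $\nu=1/(p_X(p-1))$. There is $c>0$ with the following property. For every $n$ and every randomized $n$-step method there is an admissible problem, with $A$ of finite rank, such that with probability at least $1/2$*

$$\Psi(\hat x)-\inf\Psi\ge cn^{-p\nu}\qquad\text{and}\qquad\|\hat x-x^\dagger\|\ge cn^{-\nu}\quad\text{for every minimizer }x^\dagger.$$

As in the classical construction [6], the data term will be essentially a maximum of linear functionals. Here these functionals are rows of $A$, so we must keep the method from reading them off. We repeat each row many times with small perturbations, and hide the later rows among the perturbed copies of the earlier ones. The next lemma does this for a single row.

Let $G$ be a $d$-dimensional normed space with an auxiliary Euclidean norm $|\cdot|$. Given rows $a_1,\dots,a_M\in G$ and $\tau>0$, there are two kinds of *noisy queries*:

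- for $x\in G^*$ with $|x|\le1$, the answer is $(\langle a_i,x\rangle)_{i\le M}+\tau\zeta$;
- for $w\in\mathbb R^M$ with $\|w\|_2\le1$, the answer is $\sum_iw_ia_i+\tau\zeta$.

Each $\zeta$ is a fresh standard Gaussian vector. Distances between laws are measured in total variation.

**Lemma 3.2.** *Let the $a_i$ be independent and uniformly distributed in the ball of radius $\delta\le1$ of $G$, and let $h\in G$ with $\|h\|\le3$. Suppose that a procedure makes $k$ adaptive noisy queries, and that the span $E$ of its queries of the first kind always satisfies $\|h|_E\|\le\delta/2$. Let $P$ be the law of the answers, and $P_i$ their law when $a_i$ is replaced by $h$. Then*

$$\Bigl\|P-\frac1M\sum_iP_i\Bigr\|\le C\tau^{-d-1}M^{-1/4}\qquad(0<\tau\le\tau_0),$$

*where $C$ and $\tau_0\le1$ depend only on $G$, $\delta$ and $k$.*

*Proof.* We may fix the seed, so that the queries $x_l,w_l$ are functions of the answers. Let $u_{l,i}$ be the $i$th entry of the answer to $x_l$. With $\varphi_\tau$ the density of $N(0,\tau^2)$ and $\mu$ the law of a row, put

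$$p_i(a)=\prod_l\varphi_\tau\bigl(u_{l,i}-\langle a,x_l\rangle\bigr),\qquad \ell_i=\frac{p_i(h)}{\int p_i\,d\mu}.$$

By the Hahn–Banach theorem, some $h'\in G$ with $\|h'\|\le\delta/2$ agrees with $h$ on $E$. For $|e|\le\tau\le\tau_0$, the points $h'\pm e$ lie in the support of $\mu$, and
$$\tfrac12\bigl(p_i(h'+e)+p_i(h'-e)\bigr)\ge e^{-k/2}p_i(h).$$
Integration over $e$ gives $\ell_i\le\Lambda:=C\tau^{-d}$, and we may take $\Lambda\ge1$.

For $I\subset\{1,\dots,M\}$, let $Q_I$ be the law of the answers when the rows in $I$ are omitted from the sums $\sum w_ia_i$. Its density contains the separate factor $\int p_i\,d\mu$ for each $i\in I$. Hence replacing the rows in $J\subset I$ by $h$ multiplies this density by $\prod_{i\in J}\ell_i$. In particular,

$$\mathbb E_{Q_{\{i,j\}}}(\ell_i-1)(\ell_j-1)=0\qquad(i\ne j). \tag{3.1}$$

Put $\omega_i=\min\{1,\tau^{-1}\sum_l|w_{l,i}|\}$ and $\epsilon_i=\mathbb E_P\,\omega_i$. By the Cauchy–Schwarz inequality,
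$$\frac1M\sum_i\epsilon_i\le\epsilon:=\frac{k}{\tau\sqrt M}.$$

Two Gaussian vectors with covariance $\tau^2\mathrm{Id}$, whose means differ by $v$, can be coupled to agree except with probability $\min\{1,|v|/\tau\}$. We couple the answers one after another. This shows that omitting the rows in $I$ changes the law by at most $C\sum_{i\in I}\mathbb E\,\omega_i$, where the expectation may be taken under either of the two laws. Therefore

$$\|P-Q_I\|\le C\sum_{i\in I}\epsilon_i,\qquad \|P_i-\ell_iQ_{\{i\}}\|\le C\,\mathbb E_{Q_{\{i\}}}(\ell_i\omega_i)\le C\Lambda\epsilon_i.$$

It follows that $\|P_i-\ell_iP\|\le C\Lambda\epsilon_i$. Together with (3.1), the first estimate also gives

$$\mathbb E_P\Bigl(\frac1M\sum_i(\ell_i-1)\Bigr)^2\le C\Lambda^2\Bigl(\frac1M+\epsilon\Bigr).$$

So the distance in the lemma is at most $C\Lambda(\epsilon+\epsilon^{1/2}+M^{-1/2})\le C\tau^{-d-1}M^{-1/4}$. □

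*Proof of Theorem 3.1.* We construct a random problem, check the hypotheses of Lemma 2.6, pass to noisy queries, and bound the progress of the method.

(i) *The random problem.* Put $N=n+1$, $\gamma=n^{-1/p_X}/4$ and $\rho=c_0\gamma^{1/(p-1)}$. Choose $c_0\in(0,1]$, independent of $n$, so that

$$2^{-r-1}\rho\gamma\ge4\lambda,\qquad\lambda=\alpha\rho^p/p. \tag{3.2}$$

We will choose a small $\delta\le\gamma/16$, then a small $\eta\le\delta/2$, and finally a large integer $L$.

Theorem 2.4 and Lemma 2.5 give an $(\eta,\gamma)$-chain $g_1,\dots,g_N$ in $X^*$ with $\|g_N\|=4\gamma$. Let $G\subset X^*$ be the span of its finitely many values, with some auxiliary Euclidean norm. Set

$$M_t=L^{5^{N-t}},\qquad M=M_1,\qquad\tau=1/\log M,\qquad\delta_t=4^{-t}\delta.$$

Rank the indices $1,\dots,M$ by a uniformly random permutation, independent of the chain. Give $i$ the *label* $t(i)$, defined as the largest $t$ for which the rank of $i$ is at most $M_t$. Put

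$$a_i=g_{t(i)}+b_i,\qquad\tilde a_i=a_i+\tau\theta_i.$$

Here $b_i$ is uniform in the ball of radius $\delta_{t(i)}$ of $G$, and $\theta_i$ is standard Gaussian in $G$. These vectors are drawn independently. With $\iota:\ell_\infty^{M+1}\to Y$ as in (2.3), define

$$Ax=\tfrac12\,\iota\bigl(0,\langle\tilde a_1,x\rangle,\dots,\langle\tilde a_M,x\rangle\bigr),\qquad y=\tfrac12\,\iota(1,1+\rho\gamma,\dots,1+\rho\gamma).$$

The maximum of the $\|\theta_i\|$ is of order $\sqrt{\log M}$. Hence, with probability tending to one as $L\to\infty$,

$$\|\tilde a_i-g_{t(i)}\|\le\delta\qquad\text{for all }i. \tag{3.3}$$

In that case the problem is admissible.

(ii) *The hypotheses of Lemma 2.6.* Assume (3.3). The first coordinate gives $\|Ax-y\|\ge(1-\delta)/2$ for all $x$. By Goldstine's theorem, there is $x_*\in X$ with $\|x_*\|\le1$ and $|\langle g_t,x_*\rangle-\gamma|\le2\eta$ for all $t$. Then $x^\sharp=\rho x_*$ satisfies $\|Ax^\sharp-y\|\le1/2+\delta$.

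If $\|x\|\le3\rho$ and $\langle g_N,x\rangle\le\rho\gamma/2$, a row with label $N$ gives
$$\|Ax-y\|\ge(1-\delta)\bigl(\tfrac12+\tfrac14\rho\gamma-2\delta\bigr).$$
Since $\frac1r(\frac12+\frac14\rho\gamma)^r\ge\frac1r2^{-r}+2^{-r-1}\rho\gamma$, inequality (3.2) yields (a) and (b) with $g=g_N$ for small $\delta$.

(iii) *Reduction to noisy queries.* The method interacts only with the matrix $(\tilde a_i)$. We may therefore regard $E_j$ as a subspace of $G^*$ and $F_j$ as a subspace of $\mathbb R^M$. We process orthonormal bases of these increasing subspaces one vector at a time, and use a standard Gaussian argument; compare [21].

Let $E$ and $F$ be the spans of the vectors processed so far. Given the $a_i$ and the answers, the block of the matrix $(\theta_i)$ between $E^\perp$ and $F^\perp$ is still standard Gaussian. For a new unit vector $x\perp E$, the component of the answer in $F$ is known from earlier answers. Its component in $F^\perp$ has the law of the projection of $(\langle a_i,x\rangle)_i+\tau\zeta$. The same holds for adjoint queries.

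Thus at most $2mn$ noisy queries to $(a_i)$ simulate the method, with the same joint law of the chain and the subspaces $E_j$. We work with this simulation from now on.

(iv) *Each step uncovers at most one functional.* Let $B_j$ be the event that $\|g_t|_{E_j}\|>\delta_N/8$ for some $t\ge j$. Let $\mathbb P_j$ be the law obtained by using the labels $\min\{t(i),j\}$, so that $\mathbb P_N$ is the true law.

Under $\mathbb P_j$, the answers depend on the chain only through $g_1,\dots,g_j$. The space $E_1$ does not depend on the chain at all. By (2.4) and Markov's inequality,

$$\mathbb P_N(B_1)\le\kappa,\qquad\mathbb P_j(B_{j+1})\le\kappa,\qquad\kappa:=8Nm\eta/\delta_N. \tag{3.4}$$

We choose $\eta$ so that $N\kappa\le1/8$.

Fix $j\le n$ and a path of the chain. Stop the method after step $j$. Stop it earlier if it is about to use a subspace on which some $g_t$ with $t\ge j$ has norm greater than $\delta_N/8$. The event $B_{j+1}\setminus B_j$ is determined by the seed and the answers of this stopped method.

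For $j\le t<N$, pass from $\mathbb P_t$ to $\mathbb P_{t+1}$ by relabelling the rows of rank $l=1,\dots,M_{t+1}$ one at a time. In the $l$th change, condition on the positions and values of all rows of rank below $l$ or above $M_t$. At least $M_t/2$ rows remain. After subtracting $g_t$, they are independent and uniform in the ball of radius $\delta_t$. The change replaces a uniformly chosen one by
$$h=g_{t+1}-g_t+b,\qquad\|b\|\le\delta_t/4.$$

We condition on $b$ as well. The stopping rule ensures $\|h|_E\|\le\delta_t/2$, so Lemma 3.2 applies. With $d=\dim G$, the laws of the stopped method under $\mathbb P_t$ and $\mathbb P_{t+1}$ differ by at most
$$CM_{t+1}(\log M)^{d+1}M_t^{-1/4}=C(\log M)^{d+1}M_t^{-1/20}.$$
Here $C$ depends neither on $L$ nor on the method, so this tends to zero as $L\to\infty$.

By (3.4), we obtain $\mathbb P_N(B_{j+1}\setminus B_j)\le\kappa+o(1)$. Summing over $j$ gives $\mathbb P_N(B_N)\le1/8+o(1)$.

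Outside $B_N$ we have $|\langle g_N,\hat x\rangle|\le\gamma\|\hat x\|/16$. For large $L$, this and (3.3) hold together with probability at least $3/4$, and Lemma 2.6 then gives both estimates. Averaging yields a single admissible problem for which they hold with probability at least $1/2$. □

*Remark 3.3.* (a) Let $X$ be smooth and 2-convex, $p=2$ and $r>1$. In the dual method [1, Theorem 3.2], halve the Bregman radius at each stage and use a fixed bound for the subgradients. The $k$th stage then takes $O(2^k)$ iterations, so the error after $n$ iterations is $O(n^{-1/2})$. By Theorem 3.1, no method improves this order when $X$ is infinite-dimensional and $Y$ has no finite cotype.

(b) If $X$ has no equivalent uniformly convex norm, then $\nu=0$. For such $Y$, no method makes even the values of $\Psi$ converge uniformly over admissible problems.

## 4. Smooth data spaces

Throughout this section, $1<s\le2\le p<\infty$.

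**Theorem 4.1.** *Let $r=s<p$. There are separable spaces $X_{p,s}$ and $Y_{p,s}$, both $p$-convex and $s$-smooth, with the following property. Consider either of the cases*

(a) *$X$ is infinite-dimensional and $p$-convex, $Y=Y_{p,s}$, and $\nu=\nu_s(p_X,s)$;*

(b) *$Y$ is infinite-dimensional and $s$-smooth, $X=X_{p,s}$, and $\nu=\nu_s(p,s_Y)$.*

*Then every deterministic $n$-step method has $\|\hat x-x^\dagger\|\ge cn^{-\nu}$ for some admissible problem with $A$ of finite rank.*

We use a bidiagonal operator, as in the Hilbert space arguments [11, 12]. To bound its norm, we need a chain whose consecutive differences are much smaller, taken together, than its terms. The next lemma provides one. Its norm involves iterated sums of the kind used by Bourgain and by Qiu [22] to construct lattices without the UMD property.

**Lemma 4.2.** *There is a separable, $p$-convex and $s$-smooth space $Z_{p,s}$ that contains, for all $n$ and $\eta>0$, an $(\eta,n^{-1/s'}/6)$-chain satisfying*

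$$\Bigl\|\sum_{t=1}^na_t(z_t-z_{t-1})\Bigr\|\le\|a\|_p\qquad(a\in\mathbb R^n,\ z_0=0). \tag{4.1}$$

*Proof.* Put $q=p'$ and $u=s'$, so that $1<q\le2\le u$. Let $S$ be the set of sign words of lengths $1,\dots,n$. For $f:S\to\mathbb R$, define recursively

$$N_\sigma(f)=\Bigl(|f(\sigma)|^q+\bigl(N_{\sigma+}(f)^u+N_{\sigma-}(f)^u\bigr)^{q/u}\Bigr)^{1/q},\qquad N(f)=\bigl(N_+(f)^u+N_-(f)^u\bigr)^{1/u},$$

with $N_\sigma=0$ for words longer than $n$. This norm dominates the $\ell_q$-norm of $f$ along every branch. For $h:S\to\mathbb R$, let $\nabla h(\sigma)$ be $h(\sigma)$ minus the value of $h$ at the parent of $\sigma$. All functions are taken to vanish at the empty word.

Let $T$ be the set of words of lengths $1,\dots,n$ in $K$ letters, and attach independent uniform signs to its elements. For $v\in T$, let $\sigma(v)\in S$ list the signs of the successive initial segments of $v$. Let $\bar\sigma(v)$ be $\sigma(v)$ with its last sign reversed. For $w:T\to\mathbb R$, put

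$$h_w=\sum_{v\in T}w(v)\bigl(1_{\sigma(v)}-1_{\bar\sigma(v)}\bigr),\qquad\|w\|^u=\sum_{v\in T}|w(v)|^u+\mathbb E\,N(\nabla h_w)^u.$$

Call this space $W_{n,K}$, and let $W$ be the $\ell_u$-sum of all $W_{n,K}$.

The space $W$ is a subspace of a lattice built from $\ell_q$-sums and $\ell_u$-sums. That lattice has lattice $q$-convexity and $u$-concavity constants equal to one. By [17, Theorem 1.f.1], its norm is therefore $u$-convex and $q$-smooth in the sense of Section 2.1. Hence $Z_{p,s}:=W^*$ is $s$-smooth and $p$-convex.

Choose a branch $v_1,\dots,v_n$ of $T$ uniformly at random, letter by letter, and let $z_t$ be evaluation at $v_t$. Then $\|z_t\|\le1$, and the sequence is $K^{-1/u}$-diffuse.

Now fix the branch, and condition on the signs of its nodes. The term of $h_w$ belonging to any other node $v$ has conditional mean zero, because it is odd in the sign of $v$. So $h_w(\sigma(v_t))$ has conditional mean $w(v_t)$. By Jensen's inequality,
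$$\Bigl(\sum_t|w(v_t)-w(v_{t-1})|^q\Bigr)^{1/q}\le\mathbb E\,N(\nabla h_w)\le\|w\|.$$
This proves (4.1).

Finally, let $w$ be the indicator of the branch. Then $h_w$ equals $1$ at the nodes $\sigma(v_t)$, equals $-1$ at their siblings, and vanishes elsewhere. Thus $\nabla h_w$ equals $1$ at $\sigma(v_1)$ and $0$ at the later $\sigma(v_t)$. On the subtree rooted at each sibling, its $\ell_1$-norm is at most $4$. The recursion gives $N(\nabla h_w)\le1+4n^{1/u}$, and so $\|w\|\le6n^{1/u}$. The functional $\xi=n^{-1/u}w/6$ completes the chain. □

*Proof of Theorem 4.1.* Put $Y_{p,s}=Z_{p,s}$ and $X_{p,s}=Z_{s',p'}^*$, and let $N=n+1$. We take an $(\eta,\gamma)$-chain $(g_t)_{t\le N}$ in $X^*$ with $\|g_N\|=4\gamma$, and an $(\eta,\gamma')$-chain $(y_t)_{t\le N}$ in $Y$. Use Lemma 4.2 in the constructed space, Theorem 2.4 in the other space, and Lemma 2.5 for $g_N$. Then

$$\gamma\gamma'\ge cn^{-\nu(p/s-1)}. \tag{4.2}$$

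Below, $o(1)$ refers to $\eta\to0$ with $n$ and $m$ fixed.

We select a path of each chain while the method runs. By (2.4), given a subspace of bounded dimension, we can choose the next term with norm $o(1)$ on that subspace. Both spaces are reflexive, so a Hahn–Banach correction of norm $o(1)$ makes the term vanish there exactly. We keep the notation $g_t,y_t$ for the corrected terms.

First choose $y_1$. When the method presents $E_j$ and $F_j$, choose $g_j$ vanishing on $E_j$ and $y_{j+1}$ vanishing on $F_j$. After the output, choose $g_N$ vanishing on $E_N$. With $g_0=0$ and $y_{N+1}=0$, define

$$Ax=\frac1{C_A}\sum_{t=1}^N\langle g_t,x\rangle(y_t-y_{t+1})=\frac1{C_A}\sum_{t=1}^N\langle g_t-g_{t-1},x\rangle y_t,\qquad y=\frac{\rho\gamma}{C_A}y_1. \tag{4.3}$$

The constants $C_A\ge2$ and $\rho\le1$ are specified below, and do not depend on the run. For $x\in E_j$, the vector $Ax$ involves only $g_1,\dots,g_{j-1}$ and $y_1,\dots,y_j$. For $w\in F_j$, the vector $A^*w$ involves only $g_1,\dots,g_j$ and $y_1,\dots,y_j$. So every answer can be given when it is requested, and it agrees with the final operator.

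To bound $\|A\|$, we impose finitely many further conditions. In case (a), fix a finite $1/2$-net in the unit sphere of $\ell_{p'}^N$. We also require $g_t$ to vanish on $J_{p'}(\sum_{j<t}a_jg_j)$ for every $a$ in the net. Inequality (2.2) in $X^*$ then bounds $\|\sum a_tg_t\|$ by a constant on the net, and hence on the sphere. By duality,
$$\|(\langle g_t,x\rangle)_t\|_p\le C\|x\|.$$
Together with (4.1), this bounds the first sum in (4.3) by $(C+o(1))\|x\|$.

In case (b), the same argument in $Y$ gives $\|(\langle w,y_t\rangle)_t\|_{s'}\le C\|w\|$. We combine it with (4.1) in $X^*=Z_{s',p'}$ and the adjoint of the second sum. In both cases the term not covered by (4.1) contributes only a constant. Thus the problem is admissible for small $\eta$ and a constant $C_A$ independent of $n$ and $m$.

Let $x_*\in X$ and $w_*\in Y^*$ be the functionals of the two selected paths. Since
$$Ax-y=\frac1{C_A}\sum_{t=1}^N\bigl(\langle g_t,x\rangle-\rho\gamma\bigr)(y_t-y_{t+1}),$$
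we have $\|A(\rho x_*)-y\|=o(1)$. If $\|x\|\le3\rho$ and $\langle g_N,x\rangle\le\rho\gamma/2$, then
$$\|Ax-y\|\ge\langle w_*,y-Ax\rangle\ge\frac{\rho\gamma\gamma'}{2C_A}-o(1).$$

Take $\rho=c_0(\gamma\gamma')^{s/(p-s)}$ with $c_0$ so small that $\frac1s(\rho\gamma\gamma'/(2C_A))^s\ge4\alpha\rho^p/p$. For small $\eta$, Lemma 2.6 applies with $g=g_N$, because $\langle g_N,\hat x\rangle=0$. By (4.2), $\|\hat x-x^\dagger\|>\rho/20\ge cn^{-\nu}$. □

## 5. A primal-dual method

We now prove upper bounds. Let $X$ be $p$-convex, and let $|\cd|$ denote an equivalent $p_1$-convex norm on it. We treat three cases together.

- **(A)** $Y$ is arbitrary and $r\ge1$. We put $s=s_1=1$.
- **(B)** $Y$ is $s$-smooth, $1<r=s<p$, and $Y$ has an equivalent $s_1$-smooth norm.
- **(C)** $Y=L^1(\mu)$ with $\mu$ $\sigma$-finite, $r\ge1$, and $X$ has Rademacher type $s_1\in(1,2]$. We put $s=1$.

The iteration is that of Chambolle and Pock [23], restarted on shrinking balls as in [1]. In case (C), its metric adapts to the iterates, following ideas of [24, 25].

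Write
$$\mathcal L(x,w)=f(x)+\langle Ax,w\rangle-g(w),\qquad f(x)=\frac\alpha p\|x\|^p,\qquad g(w)=\langle y,w\rangle+\frac1{r'}\|w\|^{r'}.$$
Here $w$ ranges over the unit ball of $Y^*$, and the last term is absent for $r=1$. For an admissible problem, $\Psi(x^\dagger)\le\Psi(0)$ implies $\|Ax^\dagger-y\|\le1$. So the optimality condition for $x^\dagger$ provides a saddle point $(x^\dagger,w^\dagger)$.

The function $\Gamma(x,w)=\mathcal L(x,w^\dagger)-\mathcal L(x^\dagger,w)$ is convex, and $\Gamma(0,0)\le1$. By (2.1), there is $C_0\ge2$ such that $\Gamma(x,w)\le\varepsilon$ implies

$$\|x-x^\dagger\|\le R:=C_0\varepsilon^{1/p},\qquad\|w-w^\dagger\|\le R':=C_0\varepsilon^{1-1/s}. \tag{5.1}$$

The second bound is trivial for $s=1$. Put $\beta=1/p_1+1-1/s_1$.

**Theorem 5.1.** *In each of the cases* (A), (B), (C), *there are constants $C_1,C_2$ such that the following deterministic method has, for every admissible problem, the error*

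$$\|\hat x-x^\dagger\|\le Cn^{-\nu_s(p_1,s_1)}$$

*after $n$ applications of $A$ and $A^*$. Here $\hat x$ is the most recent value of $x_0$.*

$(S_0)$ *Set $x_0=0$, $w_0=0$ and $\varepsilon=1$.*

$(S_1)$ *Define $R,R'$ by (5.1), and put*
$$k=\lceil C_2\varepsilon^{-(1/s-1/p)/\beta}\rceil,\qquad V=Rk^{1/s_1-1/p_1},\qquad a=C_1R'VR^{-p_1},\qquad x_{-1}=x_0.$$

$(S_2)$ *For $t=0,\dots,k-1$, put $v_t=A(x_t-x_{t-1})$ and compute*
$$w_{t+1}\in\operatorname*{argmin}_{\|w\|\le1}\bigl\{g(w)-\langle Ax_t+v_t,w\rangle+B_t(w,w_t)\bigr\},$$
$$x_{t+1}=\operatorname*{argmin}_{x}\bigl\{f(x)+\langle A^*w_{t+1},x\rangle+aD(x,x_t)\bigr\}.$$

$(S_3)$ *Replace $(x_0,w_0)$ by the mean of $(x_t,w_t)_{t=1}^k$, halve $\varepsilon$, and return to $(S_1)$.*

*Here $D(\cdot,x_t)$ is the Bregman distance of $|\cdot-x_0|^{p_1}/p_1$ at $x_t$. The terms $B_t$ are as follows.*

- *In case* (A), *$B_t=0$.*
- *In case* (B), *$B_t$ is $b=V(R')^{1-s_1'}$ times the Bregman distance of $|\cdot-w_0|_*^{s_1'}/s_1'$, where $|\cdot|_*$ is dual to the $s_1$-smooth norm.*
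- *In case* (C), *$B_t(w,w')=\frac12\int S_t(w-w')^2\,d\mu$, where $S_t=(\sum_{j\le t}v_j^2)^{1/2}$.*

Where a norm is not smooth, the Bregman distance uses the subgradient supplied by the optimality condition of the preceding step, starting from zero. The minimizers in $(S_2)$ exist by reflexivity and weak\* compactness.

*Proof.* Assume $\Gamma(x_0,w_0)\le\varepsilon$. We show that one stage reduces this bound to $\varepsilon/2$. Put $v_k=A(x_k-x_{k-1})$. The optimality conditions in $(S_2)$ give

$$\begin{aligned}\Gamma(x_{t+1},w_{t+1})\le{}&\langle v_{t+1}-v_t,w^\dagger-w_{t+1}\rangle+a\bigl[D(x^\dagger,x_t)-D(x^\dagger,x_{t+1})-D(x_{t+1},x_t)\bigr]\\&+B_t(w^\dagger,w_t)-B_t(w^\dagger,w_{t+1})-B_t(w_{t+1},w_t).\end{aligned}$$

Let $Q=R^{-p_1}\sum_{t=1}^k\|x_t-x_{t-1}\|^{p_1}$. We sum over $t$, using summation by parts and (2.1). For the mean $(\bar x,\bar w)$ this gives

$$k\,\Gamma(\bar x,\bar w)\le C_1R'V(C-cQ)+U, \tag{5.2}$$

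where

$$U=\langle v_k,w^\dagger-w_k\rangle+\sum_{t=0}^{k-1}\Bigl[\langle v_t,w_{t+1}-w_t\rangle-B_t(w_{t+1},w_t)+B_t(w^\dagger,w_t)-B_t(w^\dagger,w_{t+1})\Bigr].$$

By Hölder's inequality,

$$\Bigl(\sum_t\|x_t-x_{t-1}\|^{s_1}\Bigr)^{1/s_1}\le VQ^{1/p_1}. \tag{5.3}$$

We claim that $U\le C_3R'V(1+Q)$, with $C_3$ independent of $C_1$ and $C_2$.

In case (A), we have $U\le2\sum_t\|v_t\|$, and (5.3) applies.

In case (B), the last two terms in the sum telescope. Young's inequality and (2.1) give
$$U\le Cb(R')^{s_1'}+Cb^{1-s_1}\sum_t\|v_t\|^{s_1}\le CR'V(1+Q^{s_1/p_1}).$$

In case (C), the first two terms in the $t$th bracket are at most
$$\frac12\int\frac{v_t^2}{S_t}\,d\mu\le\int(S_t-S_{t-1})\,d\mu,$$
with $0/0=0$ and $S_{-1}=0$. Since $|w^\dagger-w_t|\le2$ pointwise, the last two terms sum to at most $2\int S_k\,d\mu$. The term outside the sum has the same bound. Hence $U\le5\int S_k\,d\mu$. With independent random signs $\epsilon_t$, Khintchine's inequality, the type of $X$ and (5.3) give
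$$\int S_k\,d\mu\le C\,\mathbb E\Bigl\|\sum_t\epsilon_tv_t\Bigr\|_1\le C\,\mathbb E\Bigl\|\sum_t\epsilon_t(x_t-x_{t-1})\Bigr\|\le CVQ^{1/p_1}.$$

This proves the claim. Taking $C_1=C_3/c$ in (5.2), we obtain
$$\Gamma(\bar x,\bar w)\le CRR'k^{-\beta}\le\varepsilon/2$$
for $C_2$ large enough.

The stage lengths grow geometrically, so accuracy $\varepsilon$ costs $O(\varepsilon^{-(1/s-1/p)/\beta})$ applications. By (5.1), the error is then at most $C_0\varepsilon^{1/p}$. Eliminating $\varepsilon$ gives the exponent (1.2). □

For a class of problems, call the supremum of all $\nu$ for which an error $O(n^{-\nu})$ can be guaranteed the *optimal exponent*. For randomized methods, the guarantee must hold with probability greater than $1/2$. The constant may depend on the spaces.

**Corollary 5.2.** *Let the fixed spaces below be infinite-dimensional.*

1. *If $X$ is $p$-convex and $Y$ has no finite cotype, the optimal exponent is $1/(p_X(p-1))$, for deterministic and for randomized methods.*
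2. *Let $1<r=s\le2\le p$ and $s<p$, and consider deterministic methods. For a fixed $p$-convex $X$, the optimal exponent over all $s$-smooth $Y$ is $\nu_s(p_X,s)$. For a fixed $s$-smooth $Y$, the optimal exponent over all $p$-convex $X$ is $\nu_s(p,s_Y)$.*
3. *If $X$ is $p$-convex and $Y=L^1(\mu)$ with $\mu$ $\sigma$-finite, the optimal exponent is strictly greater than $1/(p_X(p-1))$. For Hilbert $X$ and $p=2$, the error $O(n^{-1})$ is attained.*

*Proof.* Combine Theorems 3.1 and 4.1 with Theorem 5.1, letting $p_1$ approach $p_X$ or $s_1$ approach $s_Y$. For the third statement, recall that $X$ has type greater than one, and that Hilbert spaces have type two. □

## 6. Conclusions

The slowness of the dual method cannot be removed while arbitrary data spaces are admitted. It is already forced by $L^\infty(0,1)$, for every infinite-dimensional solution space, and neither randomization nor block applications of the operator avoid it. Lack of smoothness alone is not the cause, as the case of $L^1$ shows. For smooth data spaces, the best power type of either space determines the deterministic exponent against the worst partner.

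We have not treated randomized methods in the smooth case. We also have not determined the exponent of every individual pair $(X,Y)$. Our bounds count operator applications only, and the subproblems in Section 5 may be expensive for a complicated norm.

## Appendix. Existence of chains

We prove Theorem 2.4. The argument follows the blocking and submultiplicativity ideas of Maurey and Pisier [19, 20]. Note that subsequences of $\eta$-diffuse sequences are $\eta$-diffuse.

**Lemma A.1.** *Let $(z_t)_{t\le n}$ be $\eta$-diffuse, and let $\Omega'$ be an event of probability at least $\kappa>0$. There is an $(n\eta/\kappa)$-diffuse sequence whose paths are all paths of $(z_t)$ on $\Omega'$.*

*Proof.* We may assume $\Omega'\in\mathcal F_n$. The atoms of the filtration form a tree. Call a leaf good if it lies in $\Omega'$. Call an inner node good if its good children have total conditional probability at least $\kappa/n$.

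If the root were bad, every path in $\Omega'$ would at some step pass from a bad node to a good one. This has probability less than $\kappa$. So the root is good, and we condition each transition on the good children. □

Write $d(z)=\operatorname{dist}(0,\operatorname{conv}\{z_t\})$. By separation,
$$d(z)=\max_{\|\xi\|\le1}\min_t\langle z_t,\xi\rangle.$$
Let $\gamma_n$ be the supremum of all $\gamma$ such that, for every $\eta>0$, some $\eta$-diffuse sequence of length $n$ in the unit ball has $d(z)\ge\gamma$ on all paths. The sequence $(\gamma_n)$ is nonincreasing and $\gamma_1=1$.

Take $nK$ almost orthonormal vectors from Dvoretzky's theorem, divide them into $n$ groups, and choose $z_t$ uniformly from the $t$th group. For large $K$, this shows

$$\gamma_n\ge n^{-1/2}. \tag{A.1}$$

Lemma A.1 also gives the following fact.

$(*)$ Given $n$ and $\epsilon,\kappa>0$, there is $\eta>0$ such that every $\eta$-diffuse sequence of length $n$ in the unit ball has $\mathbb P(d(z)\ge\gamma_n+\epsilon)<\kappa$.

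**Lemma A.2.** *We have $\gamma_{kl}\le\gamma_k\gamma_l$.*

*Proof.* Let $\gamma<\gamma_{kl}$ and $\epsilon>0$. Take an $\eta$-diffuse sequence of length $kl$ in the unit ball with $d(z)\ge\gamma$, and divide it into $k$ consecutive blocks. Let $v_j$ be a point of least norm in the convex hull of the $j$th block, divided by $\gamma_l+\epsilon$.

The sequence $(v_j)$ is $l\eta/(\gamma_l+\epsilon)$-diffuse, and $d(v)\ge\gamma/(\gamma_l+\epsilon)$. For small $\eta$, $(*)$ shows that all $\|v_j\|\le1$ with probability at least $1/2$. Lemma A.1 now gives $\gamma_k\ge\gamma/(\gamma_l+\epsilon)$. □

*Proof of Theorem 2.4.* Put $\beta=1-1/s_Z$. We first show that $\gamma_n\ge n^{-\beta}$ for all $n$. Suppose this fails for some $n$. By (A.1) and Lemma A.2, there is $\beta_1\in(\beta,1/2]$ with $\gamma_n\le Cn^{-\beta_1}$ for all $n$. We derive a bound for $b_N=b_N(Z)$. Note that $b_N\ge1$ and $b_{nN}\le nb_N$.

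Take a martingale of length $nN$ with increments of norm at most one, and continue it by zero increments. Divide time into successive blocks. A block ends after $N$ steps, or earlier as soon as the sum of its increments has norm greater than $2b_N$.

Let $z_j$ be the $j$th block sum divided by $3b_N$. Then $\|z_j\|\le1$. For each fixed $\xi$, the conditional variance of $\xi$ applied to a block sum is at most $N\|\xi\|^2$. So $(z_j)$ is $(\sqrt N/b_N)$-diffuse.

By Doob's inequality, each block has full length with conditional probability at least $1/2$. The number $H$ of blocks needed to reach time $nN$ is therefore stochastically dominated by a sum of $n$ independent geometric variables of mean two. Hence $\mathbb E(H-2n)_+^2\le2n$, while

$$\|M_{nN}\|\le3b_N\Bigl(\Bigl\|\sum_{j\le2n}z_j\Bigr\|+(H-2n)_+\Bigr). \tag{A.2}$$

Apply $(*)$ to all subsequences of $z_1,\dots,z_{2n}$. It gives $K_n\ge1$ with the following property. If $b_N\ge K_n\sqrt N$, then outside an event of probability $n^{-2}$, every subsequence of length $i$ has $d\le2Ci^{-\beta_1}$.

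Outside this event, let $\xi$ be a unit functional norming $\sum_{j\le2n}z_j$. The $i$th largest of the numbers $\langle z_j,\xi\rangle$ is at most $2Ci^{-\beta_1}$. So the norm of the sum is at most $4C(2n)^{1-\beta_1}$. On the exceptional event it is at most $2n$. Taking $L^2$-norms in (A.2), and using $b_{nN}\le nb_N$ when $b_N<K_n\sqrt N$, we obtain

$$b_{nN}\le\max\bigl\{C'n^{1-\beta_1}b_N,\ nK_n\sqrt N\bigr\},$$

where $C'$ is independent of $n$ and $N$.

Choose $\beta_2\in(\beta,\beta_1)$, and fix $n\ge2$ with $C'n^{1-\beta_1}\le n^{1-\beta_2}$. Induction gives $b_{n^j}\le nK_nn^{j(1-\beta_2)}$, and hence $b_N=O(N^{1-\beta_2})$. Theorem 2.1 yields $1-1/s_Z\ge\beta_2>\beta$, a contradiction.

It remains to equalize the values of the functional. Fix $n$ and $\eta$, and put $\gamma=n^{-\beta}$. For every $\eta_1>0$ there is an $\eta_1$-diffuse sequence in the unit ball with the following property: on each path, some $\xi$ with $\|\xi\|\le1$ has all its values $\langle z_t,\xi\rangle$ in $[\gamma-\eta/2,1]$.

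Partition this interval into intervals of length at most $\eta/2$. Some pattern of $n$ intervals has probability at least a positive constant depending only on $n$ and $\eta$. Restrict to that pattern by Lemma A.1. If the $t$th interval has left endpoint $a_t>\gamma$, multiply $z_t$ by $\gamma/a_t$. For small $\eta_1$, the result is an $(\eta,\gamma)$-chain. □
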